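# Stably Invertible Invariant Representations up to Half Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal representation is called stable if it is contractive, translation invariant and Lipschitz continuous to deformations. We ask how large a linear space of signals can be if some stable representation has a Lipschitz inverse on it, with a constant independent of the signal size. For periodic band-limited signals with $N=L^d$ samples, $L$ odd and large, the critical dimension is $N/2$. For each $0<\theta<1/2$ we construct a subspace of dimension at least $(1/2-\theta)N$ and a stable Hilbert-valued representation which is bi-Lipschitz on it, with constants depending only on $d$ and $\theta$. On every subspace of dimension at least $(1/2+\theta)N$, inverting a stable representation requires a Lipschitz constant at least proportional to $L$, even modulo translations. The dimension $(1-\theta)N$ is reached by the unit ball of a suitable subspace, shifted by a vector of norm at most $\theta$. The construction writes a random pilot in the ratio of two frequency bands and reads it with a maximal function.

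## 1 Introduction

A kernel classifier sees two signals only through a distance $\|\Phi(f)-\Phi(g)\|$, where $\Phi$ takes its values in a Hilbert space. Mallat [18] asked that this distance be insensitive to additive noise, to translations, and to small deformations $D_\tau f(x)=f(x-\tau(x))$. After multiplying $\Phi$ by a constant, these requirements are

$$\|\Phi(f)-\Phi(g)\|\le\|f-g\| , \tag{1}$$

$$\|\Phi(D_\tau f)-\Phi(f)\|\le \|f\|\,|\nabla\tau|_\infty . \tag{2}$$

A constant $\tau$ in (2) gives translation invariance. We call such an operator *stable*. Scattering operators satisfy (1) and a version of (2) with additional terms [18, 20]. Related bounds hold for convolutional kernel networks [4].

Both conditions are upper bounds, and $\Phi=0$ satisfies them. The signals of a class $\Theta$ remain discriminable if there is also a lower bound

$$\forall f,g\in\Theta,\qquad \|\Phi(f)-\Phi(g)\|\ge c\,\|f-g\| . \tag{3}$$

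In [18, Section 2.2], the loss of discriminability of a modulus operator is controlled by assuming that the class is sparse. We consider the simplest classes which are not sparse, namely linear spaces, and we allow any stable operator. Among band-limited signals with $N=L^d$ samples, what is the largest dimension of a linear space on which (1), (2) and (3) hold together, with $c$ independent of $N$?

There are reasons to expect a small answer. The fast invariant scattering of depth $m$ has $O((\log L)^m)$ coefficients [18, Section 4.2], so it is not injective on spaces of larger dimension. Refining the frequency channels of a scattering beyond wavelets destroys its stability [12]. A deformation with gradient $\epsilon$ can move parts of a signal by about $\epsilon L$ samples relative to each other, and (2) forces $\Phi$ to nearly ignore these motions. We prove that the answer is nevertheless half of the full dimension.

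Earlier lower bounds concern other problems. The modulus of a frame has no Lipschitz inverse in infinite dimension [2, 6], which has led to the search for subspaces on which phase retrieval is stable [8]. Bi-Lipschitz invariants have been studied for groups of isometries [5, 7]. Das and Rosendal [11] proved that none exists for the shifts of $\mathbf l^2(\mathbb Z)$, even on the unit sphere. The separation capacity of scattering networks is studied in [13]. These works do not impose (2), and we know of no earlier stable operator satisfying (3) uniformly on spaces of dimension proportional to $N$.

The closest ideas come from codes which correct insertions and deletions. A linear code of this kind has rate at most $1/2$ [1]. This rate can be approached, and affine codes approach rate $1$ [9]. Haeupler and Shahrasbi [14] recover the position of each symbol from a synchronization string, by comparing suffixes of all lengths. Con, Shpilka and Tamo [10] preserve linearity by storing this string in the ratio of two symbols. We borrow both ideas. A decoder, however, is a discontinuous map, whereas (1) and (2) must hold for all inputs and for arbitrarily small perturbations. General extension theorems do not close this gap, since Hilbert-valued maps on subsets of metric spaces need not extend with comparable Lipschitz constants [15].

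Section 2 proves that above half dimension, the constant in (3) is $O(1/L)$, even if signals are compared modulo translations. Section 3 constructs a stable operator, and its main theorem in Section 3.4 proves (3) on a subspace of any proportion smaller than $1/2$. Section 4 shows that shifted balls reach any proportion smaller than $1$. These are existence results. The class and the operator are designed together for each $L$, the constants are not explicit, and no fast algorithm is claimed.

## 2 Stability and Dimension

Section 2.1 fixes the setting and collects elementary estimates. Section 2.2 shows that a space of more than half dimension contains two signals which differ essentially by a very slow deformation.

### 2.1 Stable Representations of Periodic Signals

Let $L$ be an odd integer, $\Omega=\mathbb R^d/L\mathbb Z^d$ and $N=L^d$. Functions on $\Omega$ are identified with periodic functions on $\mathbb R^d$, and convolutions are computed in $\mathbb R^d$. We write $|x|_\Omega$ for the distance from $x$ to $L\mathbb Z^d$, and $T_sf(x)=f(x-s)$. Signals in $\mathbf L^2(\Omega)$ are real, with $\|f\|^2=\int_\Omega|f|^2$.

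Let $\mathbf V\subset\mathbf L^2(\Omega)$ be the space of trigonometric polynomials with frequencies in $(-\pi,\pi)^d$. Sampling at integer points is an isometry from $\mathbf V$ onto $\mathbb R^N$. We fix a real Schwartz function $\phi$ with $\hat\phi=1$ near $[-\pi,\pi]^d$, so that $f=f\star\phi$ on $\mathbf V$.

**Definition 1** *An operator $\Phi$ from $\mathbf L^2(\Omega)$ to a Hilbert space is stable if (1) and (2) hold for all $f,g\in\mathbf L^2(\Omega)$ and all $\tau\in C^1(\Omega,\mathbb R^d)$ with $|\nabla\tau|_\infty\le1/2$.*

The letters $C$ and $c$ denote positive constants which may change from line to line. They never depend on $L$ or on the signals.

Let $B_r$ be the ball of radius $r$ centered at $0$. We define

$$\|h\|_*=\sup_{r\ge1}\frac1{|B_r|}\int_{B_r}|h| ,\qquad Mf(x)=\|f(x+\cdot)\|_* ,\qquad \rho(y)=(1+|y|)^{-2d-2}.$$

The Hardy–Littlewood maximal theorem gives $\|Mf\|\le C\|f\|$. Inclusion of balls gives $\|h(z+\cdot)\|_*\le(1+|z|)^d\|h\|_*$. Integrating this inequality against $\rho$ proves the first bound below, and summing over dyadic shells proves the second:

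$$\big\||h|\star\rho\big\|_*\le C\|h\|_* ,\qquad \int|h(y)|\,(1+|y|)\,\rho(y)\,dy\le C\|h\|_* . \tag{4}$$

We also use a pointwise form of the single-scale commutator estimate of [18].

**Lemma 1** *If $\psi$ is a Schwartz function and $|\nabla\tau|_\infty\le1/2$ then*

$$\big|(D_\tau f)\star\psi-D_\tau(f\star\psi)\big|\le C\,|\nabla\tau|_\infty\;|D_\tau f|\star\rho . \tag{5}$$

*Proof:* Let $\alpha(x)=x-\tau(x)$. After a change of variable, the difference at $x$ is the integral of $D_\tau f(u)$ against

$$\psi(x-u)-\psi(\alpha(x)-\alpha(u))\det\nabla\alpha(u).$$

The segment joining $x-u$ to $\alpha(x)-\alpha(u)$ has length at most $|\nabla\tau|_\infty|x-u|$ and stays at distance at least $|x-u|/2$ from $0$. Moreover $|\det\nabla\alpha-1|\le C|\nabla\tau|_\infty$. The kernel is thus bounded by $C|\nabla\tau|_\infty\,\rho(x-u)$. $\square$

### 2.2 Instability Above Half Dimension

If $\mathbf E\subset\mathbf V$ has dimension larger than $(N+1)/2$ then $\mathbf E\cap T_s\mathbf E$ contains a non-constant signal for every $s$. No translation invariant operator is then injective on $\mathbf E$. One could still hope to recover signals up to a translation. The following theorem shows that deformation stability makes this recovery ill-conditioned.

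**Theorem 1** *Let $0<\theta<1/2$. There exist $C$ and $L_0$, depending only on $d$ and $\theta$, with the following property. If $L\ge L_0$ is odd and $\mathbf E\subset\mathbf V$ is a subspace with $\dim\mathbf E\ge(1/2+\theta)N$, then there exist $f,g\in\mathbf E$, which are not translates of each other, such that every stable $\Phi$ satisfies*

$$\|\Phi(f)-\Phi(g)\|\le \frac CL\,\min_{s\in\Omega}\|g-T_sf\| . \tag{6}$$

*Proof:* Fix an integer $k\ge176/\theta$. Let $a$ be a smooth $1$-periodic function with $a'=1$ outside an arc of length $k^{-2}$, and set

$$\tau(x)=-k^3\,\big(a(x_1/L),0,\dots,0\big). \tag{7}$$

Then $|\nabla\tau|_\infty\le C/L$.

Let $\mathbf V'\subset\mathbf V$ be the space of signals with frequencies in $[-\pi+\delta,\pi-\delta]^d$. For a small fixed $\delta$ and large $L$, its codimension is at most $\theta N$. Let $\psi$ be a real Schwartz function such that $\hat\psi=1$ on this cube and $\hat\psi$ is supported in $(-\pi,\pi)^d$. To $f\in\mathbf V'$ we associate $g=(D_\tau f)\star\psi\in\mathbf V$. Since $f=f\star\psi$, Lemma 1 gives

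$$\|g-D_\tau f\|\le C\|f\|/L\quad\text{and hence}\quad\|\Phi(f)-\Phi(g)\|\le C\|f\|/L . \tag{8}$$

The space $\mathbf F$ of all $f\in\mathbf E\cap\mathbf V'$ for which $g\in\mathbf E$ has dimension

$$n\ge\dim\mathbf E-\theta N-(N-\dim\mathbf E)\ge\theta N .$$

It remains to find $f\in\mathbf F$ such that $D_\tau f$ is far from all translates of $f$. Let $U_s=T_{-s}D_\tau$ and $Y_s=k^{-1}\sum_{j=0}^{k-1}U_s^j$. For large $L$ we have $\|U_s^j\|\le\sqrt2$ for $j\le k$. A signal which is almost fixed by $U_s$ is almost fixed by $Y_s$. The next lemma, proved in Appendix A, shows that such signals are rare.

**Lemma 2** *For large $L$ and all $s\in\Omega$, the squared Hilbert–Schmidt norm of $Y_s:\mathbf V\to\mathbf L^2(\Omega)$ is at most $11N/k$.*

Let $f$ be a standard Gaussian vector of $\mathbf F$. The lemma gives $E\{\|Y_sf\|\}\le\sqrt n/4$. By Gaussian concentration, each of the events $\|Y_sf\|>\sqrt n/2$ and $\|f\|<3\sqrt n/4$ has probability at most $Ce^{-cn}$. The grid of mesh $1/L$ in $\Omega$ has $N^2$ points. For large $L$ there is thus a nonzero $f\in\mathbf F$ with $\|Y_sf\|\le\frac23\|f\|$ for all $s$ in this grid. For these $s$,

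$$\tfrac13\|f\|\le\|Y_sf-f\|\le\sqrt2\,k\,\|U_sf-f\|=\sqrt2\,k\,\|D_\tau f-T_sf\| .$$

Since $\|T_sf-T_{s'}f\|\le C|s-s'|\,\|f\|$, the first bound of (8) gives $\min_s\|g-T_sf\|\ge\|f\|/(6k)$ for large $L$. The second bound of (8) then proves (6). $\square$

## 3 Synchronized Representations

Suppose that two frequency bands of a signal carry $v$ and $\sigma v$, where $v$ is arbitrary and $\sigma$ is a known function, called a pilot. This linear constraint uses half of the dimensions. After a deformation, the ratio of the two bands is close to $\sigma(x-\tau(x))$ wherever $v$ is not too small. It thus carries information on the original position of $x$.

Section 3.1 gives a pilot which identifies positions. Section 3.2 turns this identification into a stable operator. Lower bounds are computed in Section 3.3, and the main theorem is derived in Section 3.4.

### 3.1 Pilot Signals

A bounded band-limited pilot nearly repeats its local patterns when $L$ is large. Distant positions can therefore only be distinguished with large neighborhoods, over which deformations are not negligible. Let $\Gamma$ be the set of Lipschitz maps $\gamma:\mathbb R^d\to\mathbb R^d$ with $\gamma(0)=0$, and let $\ell(\gamma)$ be the Lipschitz constant of $\gamma(y)-y$. We write $\xi=(\pi/2,0,\dots,0)$ and

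$$v^*(x)=\sup_{y\in\mathbb R^d}|v(x+y)|\,\rho(y).$$

The following lemma is proved in Appendix B. Its first part separates nearby positions, and its second part separates distant ones.

**Lemma 3** *Let $0<\delta<1/(20d)$ and $0<\beta<1$. There exist $K\ge2$, $\eta>0$ and $C$, depending only on $d,\delta,\beta$, such that the following holds for all large $L$. There are a complex trigonometric polynomial $\sigma$ on $\Omega$, with frequencies in $\xi+[-2\delta,2\delta]^d$ and $|\sigma|+|\nabla\sigma|\le C$, and a set $G\subset\Omega$ of measure at least $(1-\beta)N$, which satisfy:*

*(i) For every complex trigonometric polynomial $v$ on $\Omega$ with frequencies in $[-\pi,\pi]^d$, every $x$ and every $|u|\le2K$,*

$$|u|\,v^*(x)\le C\int|\sigma(x+y+u)-\sigma(x+y)|\,|v(x+y)|\,\rho(y)\,dy . \tag{9}$$

*(ii) If $x\in G$ and $|t-x|_\Omega\ge K-1$ then there exists $r\in[1,L/16]$ such that for all $\gamma\in\Gamma$ with $\ell(\gamma)\le\eta$,*

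$$\big|\{y\in B_r:\ |\sigma(x+y)-\sigma(t+\gamma(y))|\le\eta\}\big|\le\beta\,|B_r| . \tag{10}$$

### 3.2 Synchronized Operator

Let $\sigma$ and $K$ be given by Lemma 3, with $L>8K$. We fix two Schwartz functions $\psi_1,\psi_2$ and a number $\lambda>0$, all independent of $L$. For $f\in\mathbf L^2(\Omega)$ we write $f_1=f\star\psi_1$ and $f_2=f\star\psi_2$.

The cost of assigning the original position $t$ to the point $x$ is

$$\Delta_f(x,t)=\inf_{\gamma\in\Gamma}\Big\{\ell(\gamma)\,Mf(x)+\big\|f_2(x+\cdot)-\sigma(t+\gamma(\cdot))\,f_1(x+\cdot)\big\|_*\Big\}. \tag{11}$$

It balances a deformation penalty against a matching error, as in deformable template models [21]. The error is measured over all radii around $x$, as in the suffix distance of [14].

Selecting the best $t$ would be discontinuous. We instead keep the margin by which the neighborhood of $t$ is preferred to all other positions:

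$$\mu_f(x,t)=\min_{|t'-t|_\Omega\ge K}\Delta_f(x,t')-\min_{t'\in\Omega}\Delta_f(x,t')\ \ge0 . \tag{12}$$

The value of the original signal at $t$ is estimated from $x$ with a penalized maximum, in the manner of McShane's extension formula [19]:

$$w_f(x,t)=\max_{|u|\le K}\big\{f\star\phi(x+u)-\lambda\,\Delta_f(x,t-u)\big\}. \tag{13}$$

This value must be forgotten when the margin vanishes, while variations smaller than the margin must be preserved. We use a dyadic encoding similar to Assouad's [3]. For $\mu\ge0$ and $w\in\mathbb R$, define $Q(\mu,w)\in\mathbf L^2(\mathbb Z\times\mathbb R)$ by

$$Q(\mu,w)(j,z)=p_j(\mu)\,b(z-2^{-j}w),$$

where

$$p_j(\mu)=\max\big(0,\min(\mu-2^j,\,2^{j+2}-\mu)\big),\qquad b(z)=(2/\pi)^{1/4}e^{-z^2}.$$

Each $p_j$ is $1$-Lipschitz and bounded by $2^{j+1}$, and at most two of them are nonzero at a given $\mu$. Moreover

$$\int b(z-w)\,b(z-w')\,dz=e^{-(w-w')^2/2}. \tag{14}$$

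It follows that $Q(0,w)=0$ and

$$\|Q(\mu,w)-Q(\mu',w')\|\le3\,(|\mu-\mu'|+|w-w'|). \tag{15}$$

**Definition 2** *Let $\mathcal H=\mathbf L^2(\Omega\times\mathbb Z\times\mathbb R)$. For each $x\in\Omega$, define $\Psi f(x)\in\mathcal H$ by*

$$\Psi f(x)(t,j,z)=Q\big(\mu_f(x,t),w_f(x,t)\big)(j,z).$$

*The synchronized representation of $f$ is*

$$\Phi(f)(t,j,z)=\Big(\int_\Omega|\Psi f(x)(t,j,z)|^2\,dx\Big)^{1/2}. \tag{16}$$

The integral removes the observed position $x$ and keeps the decoded position $t$. The next proposition holds for all signals, whether or not they contain the pilot.

**Proposition 1** *There exists $C$, independent of $L$, such that $\Phi/C$ is stable.*

*Proof:* It follows from (4) that $Mf_1+Mf_2\le C\,Mf$ and that

$$|f\star\phi(x+u)|+|f\star\nabla\phi(x+u)|\le C\,Mf(x)\quad\text{for }|u|\le2K. \tag{17}$$

The cost of the identity map in (11) is at most $C_0\,Mf(x)$, with $C_0$ independent of $f$. The infimum can thus be restricted to $\ell(\gamma)\le C_0$. Over these maps the cost is equicontinuous in $(x,t)$, so $\Delta_f$, $\mu_f$ and $w_f$ are continuous. Replacing $f$ by $g$ changes each cost by at most $C\,M(f-g)(x)$. Hence, for all $t$,

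$$|\mu_f(x,t)-\mu_g(x,t)|+|w_f(x,t)-w_g(x,t)|\le C\,M(f-g)(x).$$

If $t_0$ minimizes $\Delta_f(x,\cdot)$ then $\mu_f(x,t)=0$ for $|t-t_0|_\Omega\ge K$. For each $x$, the function $\Psi f(x)$ therefore vanishes for $t$ outside one ball of radius $K$. This is what makes the bounds independent of $L$. Integrating (15) over two such balls gives

$$\|\Psi f(x)-\Psi g(x)\|\le C\,M(f-g)(x),\qquad\|\Psi f(x)\|\le C\,Mf(x). \tag{18}$$

The triangle inequality in the variable $x$ and the maximal theorem then give

$$\|\Phi(f)-\Phi(g)\|^2\le\int_\Omega\|\Psi f(x)-\Psi g(x)\|^2dx\le C\|f-g\|^2 .$$

Let now $g=D_\tau f$, $\epsilon=|\nabla\tau|_\infty\le1/2$ and $\alpha(x)=x-\tau(x)$. Fix $x$, and write $x'=\alpha(x)$ and $\alpha_x(y)=\alpha(x+y)-x'$. Then $\ell(\alpha_x)\le\epsilon$ and $\ell(\alpha_x^{-1})\le2\epsilon$. Both maps send $B_r$ into $B_{(1+2\epsilon)r}$, so a change of variable gives

$$\big|\,\|h\circ\alpha_x\|_*-\|h\|_*\big|\le C\epsilon\,\|h\|_* . \tag{19}$$

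In particular $|Mg(x)-Mf(x')|\le C\epsilon\,Mf(x')$. Lemma 1 and (4) give

$$\|g_i(x+\cdot)-f_i(x'+\alpha_x(\cdot))\|_*\le C\epsilon\,Mf(x'),\qquad i=1,2 .$$

The map $\gamma\mapsto\gamma\circ\alpha_x$ is a bijection of $\Gamma$. Both it and its inverse change $\ell(\gamma)$ by at most $C\epsilon$ when $\ell(\gamma)\le C_0$. Comparing the cost of $\gamma$ for $(f,x')$ with the cost of $\gamma\circ\alpha_x$ for $(g,x)$, we obtain from (19) that for all $t$

$$|\Delta_g(x,t)-\Delta_f(x',t)|\le C\epsilon\,Mf(x').$$

For $|u|\le K$ we have $|\alpha_x(u)-u|\le K\epsilon$. Lemma 1 and (17) thus give the same bound for $|g\star\phi(x+u)-f\star\phi(x'+u)|$. It then also holds for the differences of $\mu$ and of $w$, and as in (18),

$$\|\Psi g(x)-\Psi f(\alpha(x))\|\le C\epsilon\,Mf(\alpha(x)).$$

The integral (16) is unchanged if $\Psi f(x)$ is replaced by $(\det\nabla\alpha(x))^{1/2}\,\Psi f(\alpha(x))$, and this determinant is $1+O(\epsilon)$. With the second bound of (18), we conclude that

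$$\|\Phi(g)-\Phi(f)\|\le C\epsilon\,\|(Mf)\circ\alpha\|\le C\epsilon\,\|f\| .\qquad\square$$

### 3.3 Reading Marked Signals

A signal $f\in\mathbf V$ is *marked* if $f_2=\sigma f_1$. For such a signal, with $v=f_1$,

$$\Delta_f(x,t)=\inf_{\gamma\in\Gamma}\Big\{\ell(\gamma)\,Mf(x)+\big\|\big(\sigma(x+\cdot)-\sigma(t+\gamma(\cdot))\big)\,v(x+\cdot)\big\|_*\Big\}. \tag{20}$$

Hence $\Delta_f(x,x)=0$, and

$$\mu_f(x,t)=0\quad\text{if }|x-t|_\Omega\ge K. \tag{21}$$

We say that $t$ is *readable* for $f$ if $w_f(x,t)=f(t)$ whenever $|x-t|<K$. Exact reading is needed because (3) must hold for arbitrarily close signals.

**Proposition 2** *There exists $c_0>0$, independent of $L$ and $\lambda$, with the following property. Let $f$ be marked and $v=f_1$. If*

$$\sup_{|y|\le K}|\nabla f(x+y)|\le c_0\,\lambda\,v^*(x)\quad\text{whenever }|x-t|<K, \tag{22}$$

*then $t$ is readable for $f$.*

*Proof:* Let $|u|\le2K$ and $\gamma\in\Gamma$. Since $\sigma$ is Lipschitz,

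$$|\sigma(x+y+u)-\sigma(x+y)|\le|\sigma(x+u+\gamma(y))-\sigma(x+y)|+C\,\ell(\gamma)\,|y| .$$

We multiply by $|v(x+y)|\rho(y)$ and integrate. By (4), the right side is then at most $C$ times the cost of $\gamma$ in $\Delta_f(x,x+u)$. It follows from (9) that

$$\Delta_f(x,x+u)\ge c_0\,|u|\,v^*(x)\quad\text{for }|u|\le2K .$$

If $|x-t|<K$ and $|u|\le K$, hypothesis (22) thus gives

$$f(x+u)-f(t)\le c_0\lambda\,v^*(x)\,|t-u-x|\le\lambda\,\Delta_f(x,t-u).$$

Since $f\star\phi=f$, each term in (13) is at most $f(t)$, with equality for $u=t-x$. $\square$

The next proposition separates two marked signals which differ on a large set.

**Proposition 3** *Let $f$ and $g$ be marked and $\kappa>0$. Let $S\subset\Omega$ have measure at least $(2+2\cdot5^d)\beta N$. Suppose that each $t\in S$ is readable for $f$ and for $g$, and satisfies $|f_1(t)|\ge\kappa$ and $|f(t)-g(t)|\ge\kappa$. Then*

$$\|\Phi(f)-\Phi(g)\|\ge c\,\kappa\sqrt N . \tag{23}$$

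*Proof:* For $t\in S$, readability and (21) give

$$\Phi(f)(t,j,z)=b(z-2^{-j}f(t))\,\Big(\int_\Omega p_j(\mu_f(x,t))^2dx\Big)^{1/2},$$

and similarly for $g$. By (14), the squared distance from $b(\cdot-w)$ to the line spanned by $b(\cdot-w')$ is $1-e^{-(w-w')^2}\ge\frac12\min(1,|w-w'|^2)$. Hence

$$\|\Phi(f)-\Phi(g)\|^2\ge\frac12\int_S\int_\Omega\sum_jp_j(\mu_f(x,t))^2\min(1,4^{-j}\kappa^2)\,dx\,dt .$$

For each $\mu>0$ there exists $j$ with $\frac32\,2^j\le\mu\le3\cdot2^j$, and then $p_j(\mu)\ge2^{j-1}$. Keeping this term gives

$$\|\Phi(f)-\Phi(g)\|^2\ge\frac1{72}\int_S\int_\Omega\min(\mu_f(x,t),\kappa)^2\,dx\,dt . \tag{24}$$

We now find many points with a large margin. Say that $x\in S$ is *thin* if $|S\cap(x+B_r)|<2\beta|B_r|$ for some $r=r_x\in[1,L/16]$. The Vitali covering lemma gives disjoint balls $x_i+B_{r_i/5}$ in $\Omega$, with $r_i=r_{x_i}$, such that the balls $x_i+B_{r_i}$ cover all thin points. Since thin points belong to $S$, their measure is at most

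$$\sum_i2\beta\,|B_{r_i}|\le2\cdot5^d\beta N .$$

The set $X$ of points of $S\cap G$ which are not thin therefore has measure at least $\beta N$.

Let $x\in X$ and $|t'-x|_\Omega\ge K-1$. We have $Mf(x)\ge c\,Mf_1(x)\ge c\kappa$. A map with $\ell(\gamma)>\eta$ thus has cost at least $c\kappa$ in $\Delta_f(x,t')$. If $\ell(\gamma)\le\eta$, take the radius $r$ of Lemma 3(ii). On a subset of $B_r$ of measure at least $\beta|B_r|$ we have both $x+y\in S$ and $|\sigma(x+y)-\sigma(t'+\gamma(y))|>\eta$. The cost in (20) is then at least $\beta\eta\kappa$.

This proves that $\Delta_f(x,t')\ge c\kappa$, and hence that $\mu_f(x,t)\ge c\kappa$ for $x\in X$ and $|t-x|\le1$. The pairs $(x,t)\in X\times S$ with $|t-x|_\Omega\le1$ have measure at least $2\beta^2|B_1|N$. Inserting this in (24) proves (23). $\square$

### 3.4 Stable Inversion Below Half Dimension

Proposition 3 applies when differences of signals are spread over a fixed proportion of $\Omega$. This costs few dimensions. Kashin's theorem [16] states that for each $\theta>0$ there exists $c>0$ such that every $\mathbb R^N$ has a subspace of codimension at most $\theta N/2$ on which $\|a\|_1\ge c\sqrt N\|a\|_2$.

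Let $\mathbf K\subset\mathbf V$ be the space of signals whose samples lie in this subspace. Since $h=h\star\phi$, the $\mathbf l^1$ norm of the samples of $h$ is at most $C\int_\Omega|h|$. Hence $\int_\Omega|h|\ge c\sqrt N\|h\|$ on $\mathbf K$. We split this integral at the level $\frac c2N^{-1/2}\|h\|$ and apply the Cauchy–Schwarz inequality. This gives $c_1>0$, depending only on $d$ and $\theta$, such that

$$\forall h\in\mathbf K,\qquad\big|\{t\in\Omega:\ |h(t)|\ge c_1N^{-1/2}\|h\|\}\big|\ge c_1N . \tag{25}$$

From now on, Lemma 3 is used with $\beta=c_1/(4+4\cdot5^d)$. Proposition 3 then applies to sets of measure at least $c_1N/2$. We can now prove the main result.

**Theorem 2** *Let $0<\theta<1/2$. There exist $c>0$ and $L_0$, depending only on $d$ and $\theta$, with the following property. For every odd $L\ge L_0$ there exist a subspace $\mathbf E\subset\mathbf V$ with $\dim\mathbf E\ge(1/2-\theta)N$ and a stable operator $\Phi$ such that*

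$$\forall f,g\in\mathbf E,\qquad\|\Phi(f)-\Phi(g)\|\ge c\,\|f-g\| . \tag{26}$$

*Proof:* For a small $\delta$, consider the frequency bands

$$F_1=[4\delta,\tfrac\pi2-4\delta]\times[-\pi+4\delta,\pi-4\delta]^{d-1},\qquad F_2=F_1+\xi+[-2\delta,2\delta]^d .$$

The four sets $\pm F_1,\pm F_2$ are disjoint compact subsets of $(-\pi,\pi)^d$. Choose $\psi_i$ with $\hat\psi_i=1$ on $F_i$ and $\hat\psi_i=0$ on the three other sets. Let $\mathbf E_0\subset\mathbf V$ be the space of signals

$$f=2\,\mathrm{Re}\,(v+\sigma v),$$

where $v$ is a complex trigonometric polynomial on $\Omega$ with frequencies in $F_1$. Then $f_1=v$ and $f_2=\sigma v$, so $f$ is marked.

The real dimension of $\mathbf E_0$ is twice the number of frequencies in $F_1$. Since $|F_1|/(2\pi)^d$ tends to $1/4$ as $\delta\to0$, we can fix $\delta$ so that $\dim\mathbf E_0\ge(1-\theta)N/2$ for large $L$. The space $\mathbf E=\mathbf E_0\cap\mathbf K$ then has dimension at least $(1/2-\theta)N$.

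If $f\in\mathbf E_0$ then $|f|\le C|v|$ and $\nabla f=f\star\nabla\phi$, so $|\nabla f(x+y)|\le C\,v^*(x)$ for $|y|\le K$. We set $\lambda=C/c_0$. By Proposition 2, every point is readable for every $f\in\mathbf E_0$.

Let $f\ne g$ in $\mathbf E$ and $\kappa_0=c_1N^{-1/2}\|f-g\|$. By (25), $|f-g|\ge\kappa_0$ on a set of measure at least $c_1N$. At each point of this set, $|f|$ or $|g|$ is at least $\kappa_0/2$. Exchanging $f$ and $g$ if needed, we obtain a set $S$ of measure at least $c_1N/2$ on which $|f-g|\ge\kappa_0$ and $|f_1|\ge|f|/C\ge c\kappa_0$. Proposition 3 gives

$$\|\Phi(f)-\Phi(g)\|\ge c\,\kappa_0\sqrt N= c\,c_1\|f-g\| .$$

Dividing $\Phi$ by the constant of Proposition 1 finishes the proof. $\square$

The representation can be chosen to output the signal itself.

**Corollary 1** *With $\mathbf E$ and $c$ as in Theorem 2, there exists $R:\mathbf L^2(\Omega)\to\mathbf E$ such that $cR$ is stable and $R(f)=f$ on $\mathbf E$. In particular, if $f\in\mathbf E$, $h\in\mathbf L^2(\Omega)$ and $|\nabla\tau|_\infty\le1/2$ then*

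$$\|R(D_\tau f+h)-f\|\le c^{-1}\big(\|h\|+\|f\|\,|\nabla\tau|_\infty\big). \tag{27}$$

*Proof:* The inverse map from $\Phi(\mathbf E)$ to $\mathbf E$ is $c^{-1}$-Lipschitz. Kirszbraun's theorem [17] extends a Lipschitz map between subsets of Hilbert spaces to the whole source space, with the same constant. We compose $\Phi$ with this extension. $\square$

An unknown signal of $\mathbf E$ is thus recovered from one deformed copy, without a reference signal. The error does not depend on the displacement amplitude $|\tau|_\infty$ or on the number of samples.

## 4 Affine Classes

In Theorem 2 the pilot multiplies the signal, because a linear space has no fixed nonzero component. In an affine class the pilot can be added instead, in narrow frequency bands. Theorem 1 applies to the unit ball of a subspace, since the pair $f,g$ can be rescaled. The following theorem shows that a small shift of the ball nearly doubles the admissible dimension.

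**Theorem 3** *Let $0<\theta<1/2$. There exist $c>0$ and $L_0$, depending only on $d$ and $\theta$, with the following property. For every odd $L\ge L_0$ there exist a subspace $\mathbf E\subset\mathbf V$ with $\dim\mathbf E\ge(1-\theta)N$, a signal $f_0\in\mathbf V$ with $\|f_0\|\le\theta$, and a stable operator $\Phi$ which satisfies (3) on*

$$\Theta=\{f_0+h:\ h\in\mathbf E,\ \|h\|\le1\}.$$

*Proof:* Choose $\hat\psi_1$ equal to $1$ on $\xi/2+[-3\delta,3\delta]^d$ and supported in $\xi/2+[-4\delta,4\delta]^d$, and set $\hat\psi_2(\omega)=\hat\psi_1(\omega-\xi)$. Let $\mathbf E$ be the space of $h\in\mathbf K$ with $h\star\psi_1=h\star\psi_2=0$. For a small fixed $\delta$ and large $L$, its codimension in $\mathbf V$ is at most $\theta N$.

Let $\zeta\in(2\pi/L)\mathbb Z^d$ be a frequency nearest to $\xi/2$. We set $v(x)=e^{i\zeta\cdot x}$ and $f_0=2\,\mathrm{Re}\,(v+\sigma v)$. Then $\|f_0\|\le\theta A$ with $A=C\sqrt N/\theta$. We prove (3) for the signals $f=f_0+h$ with $h\in\mathbf E$ and $\|h\|\le A$. The theorem follows by replacing $f_0$ with $f_0/A$ and $\Phi$ with $\Phi(A\,\cdot)/A$, which preserves stability.

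Each such $f$ is marked, with $f_1=v$ and $|v|=v^*=1$. By (17) and Proposition 2, $t$ is readable for $f$ as soon as $C\,Mf(t)\le c_0\lambda$. Since $\|Mf\|^2\le CN$, we can fix $\lambda$, independent of $L$ and $f$, so that this fails on a set of measure at most $c_1N/4$.

Let $f\neq g$ be two such signals, and $\kappa_0=c_1N^{-1/2}\|f-g\|\le C$. By (25), there is a set of measure at least $c_1N/2$ on which $|f-g|\ge\kappa_0$ and all points are readable for both signals. Proposition 3 with $\kappa=\min(1,\kappa_0)\ge c\kappa_0$ gives (3). We normalize $\Phi$ with Proposition 1. $\square$

This can be expressed with the Kolmogorov $\epsilon$-entropy, which measures discriminability in [18]. The unit ball of $\mathbf V$ has $\epsilon$-entropy at most $N\log(3/\epsilon)$ for $\epsilon\le1$. It contains the ball of $f_0+\mathbf E$ with center $f_0$ and radius $1/2$. By a comparison of volumes, its image under the operator of Theorem 3 has $\epsilon$-entropy at least $(1-\theta)N\log(c/(4\epsilon))$.

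## A Proof of Lemma 2

The reproducing kernel of $\mathbf V$ is

$$\mathcal K(y)=\prod_{m=1}^d\frac{\sin\pi y_m}{L\sin(\pi y_m/L)},\qquad|\mathcal K(y)|\le\min\Big(1,\frac1{2\,\mathrm{dist}(y_1,L\mathbb Z)}\Big).$$

We have $U_sf=f\circ\varphi$ with $\varphi(x)=x+s-\tau(x+s)$. The squared Hilbert–Schmidt norm of $Y_s$ on $\mathbf V$ is therefore

$$k^{-2}\sum_{0\le j,j'<k}\int_\Omega\mathcal K\big(\varphi^j(x)-\varphi^{j'}(x)\big)\,dx . \tag{28}$$

For large $L$, the Jacobians of the iterates $\varphi^j$, $j\le k$, lie between $1/2$ and $2$.

Let $1\le j<k$. The first coordinate of $\varphi^j(x)-x$ is a periodic function $h_j(x_1)$ which stays within a constant of $js_1$. For large $L$, at most one multiple of $L$ is thus within distance $k$ of its range. By (7) and the chain rule,

$$h_j'=(1+k^3/L)^j-1\ge k^3/L$$

outside $j$ arcs of length at most $2L/k^2$. The complement of these arcs consists of at most $k$ arcs. On each of them, $\mathrm{dist}(h_j,L\mathbb Z)\le k$ on a set of length at most $2L/k^2$. Hence $\mathrm{dist}(h_j,L\mathbb Z)>k$ outside a proportion $4/k$ of the circle, and

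$$\int_\Omega|\mathcal K(\varphi^j(x)-x)|\,dx\le5N/k .$$

After a change of variable, each integral in (28) with $j\ne j'$ is at most $10N/k$. The $k$ diagonal integrals are equal to $N$. The sum (28) is thus at most $11N/k$. $\square$

## B Proof of Lemma 3

The pilot is a sum $\sigma=\sigma_0+\sigma_1$. The random part $\sigma_0$ gives (ii), and the deterministic part $\sigma_1$ gives (i).

Let $\chi$ be a Schwartz function with $\chi(0)=1$, such that $\hat\chi\ge0$ is supported in $\xi+[0,\delta]^d$. Then $|\chi|\ge\cos(d\delta/2)\ge3/4$ on $[-1/2,1/2]^d$. Let $Z_n$, for $n\in\mathbb Z^d/L\mathbb Z^d$, be independent and uniform in the complex unit disc. We extend them periodically and set

$$\sigma_0(y)=\sum_{n\in\mathbb Z^d}Z_n\,\chi(y-n),\qquad\sigma_1(y)=\sum_{m=0}^de^{i\zeta_m\cdot y}.$$

Here $\zeta_0\in(2\pi/L)\mathbb Z^d$ is nearest to $\xi-(\delta,\dots,\delta)$. For $m\ge1$, $\zeta_m$ is obtained by adding $\nu$ to the $m$-th coordinate of $\zeta_0$, where $\nu\in(2\pi/L)\mathbb Z$ and $1/(4K)\le\nu\le1/(2K)$. The constant $K\ge2/\delta$ is chosen below. For large $L$, all $\zeta_m$ lie in $\xi+[-2\delta,-\delta/2]^d$. For every realization, $\sigma$ has the required frequencies and $|\sigma|+|\nabla\sigma|\le C$, with $C$ independent of $K$.

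**Proof of (ii).** In this part, $C$ and $c$ depend only on $d$ and $\delta$. Fix an integer $P\ge4\sqrt d$ such that

$$\forall y\in\mathbb R^d,\qquad\sum_{n\in\mathbb Z^d,\ |n-y|\ge P/2}|\chi(y-n)|\le1/8 . \tag{29}$$

Fix $x$. Given $t$ with $|t-x|_\Omega\ge K-1$, choose a representative with $|t-x|=|t-x|_\Omega$. Let $r$ be the power of $2$ such that $8\sqrt d\,r\le|t-x|<16\sqrt d\,r$. Then $r\le L/16$, and $r\ge P$ if $K$ is large.

Suppose that (10) fails for some $\gamma$ with $\ell(\gamma)\le\eta<1$, and let $Y\subset B_r$ be the set appearing in (10). The displacement $s(y)=t-x+\gamma(y)-y$ is $\eta$-Lipschitz. By averaging, there exists $z\in[0,P)^d$ such that

$$I=\{i\in\mathbb Z^d:\ z+Pi\in Y\}$$

has $k\ge c\beta r^d$ elements. Round $z$ to a nearest point $\bar z\in\eta\mathbb Z^d$. For every $i$ in the cube $|i|_\infty\le r/P+1$, round $s(z+Pi)$ to a nearest point $\bar s_i\in\eta\mathbb Z^d$. With $y_i=x+\bar z+Pi$, the Lipschitz bound on $\sigma$ gives

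$$\forall i\in I,\qquad|\sigma(y_i)-\sigma(y_i+\bar s_i)|\le C\eta . \tag{30}$$

We count the triples $(\bar z,I,\bar s)$ which can arise for a given $r$. There are at most $(C/\eta)^d$ choices of $\bar z$, $C^{r^d}$ choices of $I$, and $(Cr/\eta)^d$ choices of $\bar s_0$. Neighboring values of $\bar s$ differ by at most $C\eta$, so the other values leave at most $C^{r^d}$ choices. The number of triples is thus at most $(Cr/\eta)^{2d}C^{r^d}$.

We now bound the probability of (30) for a fixed triple. Let $n_i=n_0+Pi$, where $n_0$ is an integer point nearest to $x+\bar z$. For $i\in I$, these points lie within $r+\sqrt d$ of $x$, and their mutual distances in $\Omega$ are at least $P$. The points $y_i+\bar s_i$ lie within $2r+\sqrt d$ of $t$. Their distance in $\Omega$ to every $n_j$, $j\in I$, is therefore at least $r\ge P$.

Condition on all the variables $Z_n$ other than $(Z_{n_j})_{j\in I}$. The $k$ differences in (30) are then a complex affine function of these $k$ variables. Its matrix is the sum of a diagonal matrix with entries $\chi(y_i-n_i)$, of modulus at least $3/4$, and of a matrix whose absolute row sums are at most $1/4$, by (29). Gershgorin's theorem shows that its determinant has modulus at least $2^{-k}$. The probability of (30) is thus at most $(C\eta)^{2k}$.

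For small $\eta$, the probability that (30) holds for some triple of radius $r$ is therefore at most

$$(Cr/\eta)^{2d}\,\big(C\,(C\eta)^{c\beta}\big)^{r^d}.$$

Choose $\eta$ so that $C(C\eta)^{c\beta}\le1/2$. Then choose $K$ so large that the sum of these bounds over all dyadic $r\ge(K-1)/(16\sqrt d)$ is at most $\beta$. Let $G$ be the set of $x$ for which no triple satisfies (30). Each $x$ belongs to $G$ with probability at least $1-\beta$. By Fubini's theorem, some realization has $|G|\ge(1-\beta)N$, which proves (ii).

**Proof of (i).** Constants may now depend on $K$. Let $0<|u|\le2K$ and $q=(\sigma(\cdot+u)-\sigma)/|u|$, so that $|q|\le C$. Since $|\nu u_m|\le1$ for each coordinate $u_m$ of $u$,

$$\max_{0\le m\le d}|e^{i\zeta_m\cdot u}-1|\ge\frac12\max_{1\le m\le d}|e^{i\nu u_m}-1|\ge c\,|u| .$$

The function $q$ thus has a Fourier coefficient of modulus at least $c$ at some $\zeta_m$. This frequency is at distance at least $1/(4K)$ from the other frequencies of $q$. It can be extracted by convolution with a modulation of a fixed Schwartz function. Hence $|q|\star\rho\ge c$ everywhere.

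Consider all pairs of continuous functions $(\tilde q,h)$ on $\mathbb R^d$, with Fourier transforms supported in $[-\pi,\pi]^d$, such that

$$|\tilde q|\le C,\qquad\int|\tilde q|\,\rho\ge c,\qquad|h|\le1/\rho,\qquad|h(0)|=1 .$$

The identities $\nabla\tilde q=\tilde q\star\nabla\phi$ and $\nabla h=h\star\nabla\phi$ give local equicontinuity. The conditions pass to locally uniform limits by dominated convergence. This set of pairs is thus compact for locally uniform convergence. Both functions of a pair are real analytic and nonzero, so their product does not vanish identically on $B_1$. By compactness there exists $c'>0$ such that all pairs satisfy

$$\int_{B_1}|\tilde q\,h|\ge c' . \tag{31}$$

We may suppose that $v\ne0$. Let $y_0$ maximize $|v(x+y)|\rho(y)$, and set

$$\tilde q(y)=q(x+y_0+y),\qquad h(y)=v(x+y_0+y)/v(x+y_0).$$

Then $|h(y)|\le\rho(y_0)/\rho(y_0+y)\le1/\rho(y)$, so (31) applies. Since $\rho(y_0+y)\ge2^{-2d-2}\rho(y_0)$ on $B_1$, we obtain

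$$\int|q(x+y)|\,|v(x+y)|\,\rho(y)\,dy\ge2^{-2d-2}\,c'\,v^*(x),$$

which is (9). $\square$

## References

[1] K. A. S. Abdel-Ghaffar, H. C. Ferreira and L. Cheng, "On linear and cyclic codes for correcting deletions", Proc. IEEE ISIT, 2007.

[2] R. Alaifari and P. Grohs, "Phase retrieval in the general setting of continuous frames for Banach spaces", SIAM J. Math. Anal. 49, 2017.

[3] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$", Bull. Soc. Math. France 111, 1983.

[4] A. Bietti and J. Mairal, "Group invariance, stability to deformations, and complexity of deep convolutional representations", arXiv:1706.03078.

[5] B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura and B. Vose, "Estimating the Euclidean distortion of an orbit space", arXiv:2506.04425.

[6] J. Cahill, P. G. Casazza and I. Daubechies, "Phase retrieval in infinite-dimensional Hilbert spaces", Trans. Amer. Math. Soc. Ser. B 3, 2016.

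[7] J. Cahill, J. W. Iverson and D. G. Mixon, "Towards a bilipschitz invariant theory", arXiv:2305.17241.

[8] R. Calderbank, I. Daubechies, D. Freeman and N. Freeman, "Stable phase retrieval for infinite dimensional subspaces of $L_2(\mathbb R)$", preprint, 2022.

[9] K. Cheng, V. Guruswami, B. Haeupler and X. Li, "Efficient linear and affine codes for correcting insertions/deletions", Proc. SODA, 2021.

[10] R. Con, A. Shpilka and I. Tamo, "Explicit and efficient constructions of linear codes against adversarial insertions and deletions", IEEE Trans. Inform. Theory 68, 2022.

[11] A. Das and C. Rosendal, "A sphere obstruction for the Hilbert shift quotient", arXiv:2610.31468.

[12] M. Getter and S. I. Trapasso, "The stability landscape in wave-packet scattering: geometric rigidity and sharp Sobolev thresholds", arXiv:2607.21578.

[13] K. Häberle and H. Bölcskei, "Separation capacity of scattering networks", arXiv:2606.30822.

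[14] B. Haeupler and A. Shahrasbi, "Synchronization strings: codes for insertions and deletions approaching the Singleton bound", Proc. STOC, 2017.

[15] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space", Contemp. Math. 26, 1984.

[16] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions", Izv. Akad. Nauk SSSR Ser. Mat. 41, 1977.

[17] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen", Fund. Math. 22, 1934.

[18] S. Mallat, "Group invariant scattering", arXiv:1101.2286, version of January 2011, to which section numbers refer. Revised in Comm. Pure Appl. Math. 65, 2012.

[19] E. J. McShane, "Extension of range of functions", Bull. Amer. Math. Soc. 40, 1934.

[20] F. Nicola and S. I. Trapasso, "Stability of the scattering transform for deformations with minimal regularity", arXiv:2205.11142.

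[21] A. Trouvé and L. Younes, "Local geometry of deformable templates", SIAM J. Math. Anal. 37, 2005.
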